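# The Computational Value of Unlabelled Data for Multi-class Majority Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transductive learning of weighted majority votes over a finite list $\mathcal H$ of voters that contains a constant voter and is closed under one-versus-rest relabelling. Fix the number of classes and an excess error $\epsilon$, and let $\gamma$ be a margin. For an arbitrary unlabelled sample, let $k$ be the number of labels that the best computationally unbounded semi-supervised learner needs to learn its low-density votes. This benchmark is relaxed: its margin and error are smaller than $\gamma$ and $\epsilon$ by factors polylogarithmic in $|\mathcal H|/\gamma$, and its margin is also multiplied by the fraction of points allowed inside it.

We give a semi-supervised algorithm that runs in expected polynomial time and uses $k\cdot\mathrm{polylog}(|\mathcal H|/\gamma)$ labels. It returns a majority vote whose expected error exceeds the best hinge risk at margin $\gamma$ by at most $\epsilon$. A supervised learner with unlimited time can learn the same low-density targets from as few labels. In contrast, if learning parity with noise is sub-exponentially hard, no polynomial in this number of labels suffices for a polynomial-time supervised learner.

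## Introduction

In many classification tasks, observations are collected automatically, whereas each label requires an expert or an experiment. Semi-supervised learning tries to use the unlabelled observations to reduce the number of labels. It commonly relies on the low-density hypothesis, which says that few observations lie near the decision boundary.

For a majority vote, this hypothesis can be read from the margins on the unlabelled set. Amini, Laviolette and Usunier [1] used these margins to bound the transductive risk. Feofanov [16], and later Feofanov, Devijver and Amini [17], extended the bound to several classes and built a self-learning algorithm on it. The multi-class bound depends on the unknown labels, so the algorithm replaces them by the votes, and its advantage over supervised learning is established by experiments. Two questions are thus left open. Can one efficiently choose the weights of a vote from about as few labels as the unlabelled sample permits? If so, what do the unlabelled observations contribute?

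In this study we answer both questions, up to polylogarithmic factors, when the number of classes $K$ and the excess error $\epsilon$ are fixed. The voters form a finite list $\mathcal H$ with a mild closure property (Assumption 1.1.2). Nothing is assumed about the observations. Let $L$ be of order $\log(K|\mathcal H|/(\epsilon\gamma))$ and let $\beta\in(0,1]$. Our benchmark $k$ is the number of labels needed by the best semi-supervised learner, with no limit on time, to reach an error of order $\epsilon/L^2$ for every vote whose margin is at least

$$\gamma'\asymp \frac{\beta\,\epsilon^{3/2}}{K L^{2}}\,\gamma$$

on all but a fraction $\beta$ of the sample. Suppose that the true labels come from a vote with margin $\gamma$ on all but a fraction $\beta$ of the sample. We prove the following.

1. A semi-supervised algorithm running in expected polynomial time finds a majority vote with expected error at most $\beta+\epsilon$ from $O(kKL^6/\epsilon^4)$ labels (Theorem 3.1.1).
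2. A supervised learner with unlimited time reaches the same error from the same number of labels (Theorem 3.2.1).
3. Under the sub-exponential hardness of learning parity with noise, no polynomial-time supervised learner does so from $(kL)^p$ labels, for any fixed $p$. This already holds for two classes and a constant error (Theorem 3.3.2).

Relative to this benchmark, unlabelled data therefore save only a polylogarithmic factor in labels when time is unlimited. Under the hardness assumption, they can save more than any polynomial when time is polynomial.

The main step is a decomposition theorem. If some learner can do with $k$ labels, then, outside a small set of observations, each voter is the sum of a low-dimensional part, a part of small variance and rare large deviations. The decomposition can be computed without labels. Once the large deviations are clipped, we obtain a transductive margin bound in which $k$ takes the place of $1/\gamma^2$.

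Chapter 1 sets up the framework and reviews earlier work. Chapter 2 proves the decomposition and the transductive bound. Chapter 3 describes the algorithm and compares it with supervised learning. The limits of the results are discussed in the Conclusion.

# Chapter 1. Majority Votes and the Value of Unlabelled Data

## 1.1 Transductive Framework

Let $\mathrm X_{\mathcal N}$ be a sample of $n$ observations, repeated observations being counted separately. Each $x\in \mathrm X_{\mathcal N}$ has a fixed unknown label $y\in\{1,\dots,K\}$, where $K\ge2$. As in [16], $\pi$ and $\mu$ stand for probability and expectation under the uniform distribution on $\mathrm X_{\mathcal N}$. The error rate of a classifier $g$ is $\mathtt E(g)=\pi(g(x)\ne y)$.

The labelled set $(x_i,y_i)_{i\le l}$ consists of $l$ independent uniform draws from $\mathrm X_{\mathcal N}$. A *semi-supervised* learner sees this set and all of $\mathrm X_{\mathcal N}$. A *supervised* learner sees only the labelled set and the observation that it is asked to classify. Draws without replacement, as in Vapnik's setting [27], can simulate independent draws, and the error rate on the $u$ unlabelled observations is at most $(n/u)\,\mathtt E(g)$. Our upper bounds therefore carry over to that setting.

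A voter $h$ assigns to each observation a probability vector $(h_c(x))_{c\le K}$. This covers ordinary classifiers as well as trees that output class frequencies. The set $\mathcal H$ of voters is finite and is fixed before the labels are drawn.

**Definition 1.1.1.** *For a distribution $Q$ on $\mathcal H$, the votes, the majority vote classifier and the margin are*

$$m_Q(x,c)=\mathbb E_{h\sim Q}h_c(x),\qquad B_Q(x)=\operatorname*{argmax}_c m_Q(x,c),\qquad \mathcal M_Q(x,y)=m_Q(x,y)-\max_{c\ne y}m_Q(x,c).$$

*Ties go to the smallest class. The hinge risk at margin $\gamma$ is $R_\gamma(Q)=\mu\{(1-\mathcal M_Q(x,y)/\gamma)_+\}$.*

We call $b_{h,c}=2h_c-1$ a *score*, and we write $\mathcal B$ for the set of scores. Scores take values in $[-1,1]$, and $|\mathcal B|\le K|\mathcal H|$. The next assumption is in force throughout.

**Assumption 1.1.2.** *The set $\mathcal H$ contains the voter that always chooses class 1. For every $b\in\mathcal B$, it contains the two voters that give $(1\pm b)/2$ to class 1 and the remainder to class 2.*

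Any list $\mathcal H_0$ can be completed in this way to a list of at most $(2K+1)(|\mathcal H_0|+1)$ voters.

**Remark 1.1.3.** Let $f=\sum_b a_b b$ with $\|a\|_1\le1$. Then $f=m_Q(\cdot,1)-m_Q(\cdot,2)$ for some $Q$ that votes only for classes 1 and 2: the unused weight is divided equally between the two constant voters. The prediction of this vote is given by the sign of $f$, and the margin of its prediction is $|f|$. We call $f$ a *two-class vote*.

## 1.2 Low-Density Separation and the Optimal Number of Labels

**Definition 1.2.1.** *A vote $Q$ is $(\gamma,\beta)$-separated if $\pi\big(\mathcal M_Q(x,B_Q(x))<\gamma\big)\le\beta$.*

This property depends only on the unlabelled sample. If such a vote gives the true labels, then $R_\gamma(Q)\le\beta$.

**Definition 1.2.2.** *The optimal label complexity $\ell^*(\gamma,\beta,\eta)$ is the least $l$ for which some semi-supervised learner has error at most $\eta$ with probability at least $1/2$, whenever the labels are given by a $(\gamma,\beta)$-separated vote.*

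The learner may be designed for the given $\mathcal H$ and $\mathrm X_{\mathcal N}$, and it may take any amount of time. In particular, every pseudo-labelling procedure is allowed. We use $\ell^*$ only through the following classical counting argument.

**Lemma 1.2.3** (after [6])**.** *There is a set of at most $2^{\ell^*(\gamma,\beta,\eta)+1}$ sign vectors such that the sign of every $(\gamma,\beta)$-separated two-class vote differs from one of them on a fraction at most $2\eta$ of $\mathrm X_{\mathcal N}$.*

*Proof.* Take a maximal family of such labellings with pairwise distances greater than $2\eta$, and let $N$ be its size. By maximality it has the covering property. Fix the labelled positions and the random bits of an optimal learner. On two-class targets the learner has at most $2^{\ell^*}$ possible outputs, and each output is within $\eta$ of at most one member of the family. Summing the success probabilities gives $N/2\le2^{\ell^*}$. □

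## 1.3 Related Work

The classical margin bound for votes [26] requires about $\gamma^{-2}\log|\mathcal H|$ labels for a constant excess error. The optimal distribution-free sample complexity is governed by the $\gamma$-VC dimension, and a boosting algorithm attains it up to a constant factor in $\gamma$ [11]. These guarantees are worst-case over the observations. Balsubramani and Freund [4] use unlabelled data to combine voters optimally, given bounds on their individual errors. For Euclidean margins, tight distribution-specific bounds for margin-error minimisation are known under sub-Gaussian assumptions [25].

When the marginal distribution is known, label complexity is governed by covering numbers [6]. Balcan and Blum [3] extended this to hypotheses such as low-density separation. Their general method searches an exponentially large cover, and they asked for efficient algorithms in that model [7]. Dughmi and Pour [15] showed that, for general classes accessed through an empirical risk minimisation oracle, polynomially many calls cannot achieve a substantially sub-quadratic overhead in labels, even when the marginal is known.

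How much knowledge of the marginal can save was asked in [5]. The saving is at most of the order of the VC dimension, up to logarithms [13], and a factor $\log|\mathcal H|$ does occur when the target is a single voter [19]. For votes, the relevant dimension can be of order $\gamma^{-2}$. Evidence for a computational benefit of unlabelled data has been given for sparse Gaussian mixtures [2].

The closest precedent for our positive result is due to Zhang [28]. For regression over an $\ell_1$-ball with Gaussian noise, he obtains a polynomial-time estimator that is nearly minimax for every design, by splitting the columns into a low-dimensional part and a short residual. That analysis is Euclidean. Class labels reveal only signs, and the error rate ignores the size of rare deviations, so a small $\ell^*$ does not make the residuals short. Our third component deals with this difficulty.

## 1.4 Probabilistic Tools

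The letter $C$ denotes an absolute constant that may change from line to line. The symbols $\sigma_i$ and $\sigma_{ic}$ denote independent uniform signs. The first four facts below can be found in [9], and the fifth is due to Maurer [23].

- **Gaussian concentration.** If $\Psi$ is $c$-Lipschitz and $\xi$ is standard Gaussian, then $\mathbb P(\Psi(\xi)\le\mathbb E\Psi-t)\le e^{-t^2/(2c^2)}$.
- **Bounded differences.** If each of $l$ independent arguments can change $\Delta$ by at most $1/l$, then $\mathbb P(\Delta\ge\mathbb E\Delta+t)\le e^{-2lt^2}$.
- **Bernstein's maximal inequality.** For $N$ functions with $|r|\le\lambda$ and $\mu\{r^2\}\le v$, we have $\mathbb E\max_r\frac1l\sum_i\sigma_ir(x_i)\le\sqrt{2v\ln N/l}+\lambda\ln N/l$.
- **VC inequality.** Over a class of sets of VC dimension $V$, the expected largest difference between empirical and true frequencies is at most $C\sqrt{V/l}$.
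- **Vector contraction.** If the maps $\phi_i:\mathbb R^K\to\mathbb R$ are $a$-Lipschitz for the Euclidean norm, then $\mathbb E\sup_g\sum_i\sigma_i\phi_i(g(x_i))\le\sqrt2\,a\,\mathbb E\sup_g\sum_{i,c}\sigma_{ic}g_c(x_i)$.

# Chapter 2. A Transductive Bound Governed by the Optimal Number of Labels

## 2.1 Problem Statement

Fix $\gamma,\epsilon,\beta\in(0,1]$. We want to choose $Q$ so that $\mathtt E(B_Q)$ exceeds the smallest hinge risk by at most $\epsilon$. Set

$$L=\Big\lceil2\log_2\frac{128K^2|\mathcal H|}{\epsilon\gamma}\Big\rceil,\qquad \theta=\frac{\epsilon\gamma}{32KL},\qquad \delta=\frac{\epsilon}{136L}.$$

Since $L\le2^{L/2}$, we have $2^L\ge4|\mathcal B|/\theta$. Our benchmark is

$$k=2+\ell^*(\gamma',\beta,\eta),\qquad\text{where}\quad \eta=\frac{\delta}{C_0L},\quad \gamma'=\frac{\beta\sqrt\eta\,\theta}{32}.\tag{2.1}$$

We assume that the number of labels satisfies

$$l\ \ge\ C_2\,\frac{k\,K L^6}{\epsilon^4}.\tag{2.2}$$

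The construction uses two more parameters, neither of which depends on $k$ or $\beta$:

$$T=\min\Big\{\Big\lfloor\frac{\epsilon^2l}{C_1KL^2}\Big\rfloor,\ \lceil\theta^{-2}\rceil\Big\},\qquad \lambda=2LT\theta=\frac{T\epsilon\gamma}{16K}.\tag{2.3}$$

The absolute constants are chosen in order. First, $C_0\ge1$ is fixed in Lemma 2.2.1. Next, $C_1$ is taken large enough for Theorems 2.3.2, 3.1.1 and 3.2.1. Finally, $C_2$ is taken so that (2.2) makes the first term in the minimum at least $k/\eta^2$. Thus either $T=\lceil\theta^{-2}\rceil$ or $T\ge k/\eta^2$. In both cases $\ln T\le CL$.

## 2.2 Decomposition of the Voters

The decomposition rests on three lemmas, in which we suppose that $T\ge k/\eta^2$. The first turns label complexity into a bound on determinants. The second uses this bound to approximate all scores in a common subspace. The third shows that the large residuals can be neglected after a few observations have been removed.

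For a list $J$ of $t$ scores, let $\mathbf b_J(x)\in[-1,1]^t$ be the vector of their values. For a list $S$ of observations and $\kappa>0$, define

$$D_\kappa(S,J)=\ln\det\Big(I+\kappa^{-2}\sum_{x\in S}\mathbf b_J(x)\mathbf b_J(x)^\intercal\Big).$$

Lists may contain repetitions, and $D_\kappa=0$ if either list is empty.

**Lemma 2.2.1.** *Let $J$ be any list of $t$ scores and let $\kappa\ge t\theta$. If $S$ consists of at most $T$ independent uniform observations, then $\mathbb E D_\kappa(S,J)\le\delta T$.*

The proof uses a regularised form of the scatter matrix of Kent and Tyler [22], which plays the role of Forster's isotropic position [18]. Gaussian combinations were used to produce low-density separators in [21].

*Proof.* By monotonicity we may take $t\ge1$, $\kappa=t\theta$ and $|S|=T$. Put $v(x)=\mathbf b_J(x)/\kappa$, so that $\|v\|^2\le\theta^{-2}$.

*An isotropic position.* The function

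$$A\mapsto T\mu\{\ln(1+v^\intercal Av)\}+\operatorname{tr}A-\ln\det A$$

tends to infinity at the boundary of the positive definite cone and at infinity. Let $A$ be a minimiser, and put $s(x)=v(x)^\intercal Av(x)$. The gradient vanishes at $A$, which gives

$$A^{-1}=I+T\mu\Big\{\frac{vv^\intercal}{1+s}\Big\},\qquad\text{hence}\qquad T\mu\Big\{\frac{A^{1/2}vv^\intercal A^{1/2}}{1+s}\Big\}=I-A.\tag{2.4}$$

In particular, $(1+T\theta^{-2})^{-1}I\preceq A\preceq I$.

Let $E=\{x:s(x)\ge\eta\}$ and $p=\pi(E)$. For $x\in E$, consider the unit vector $w_x=A^{1/2}v(x)/\sqrt{s(x)}$. On $E$ we have $s/(1+s)\ge\eta/2$, so (2.4) yields

$$\mu\{\mathbb 1_E\,w_xw_x^\intercal\}\preceq\frac{2}{\eta T}I.\tag{2.5}$$

We shall show that $p\le C\eta$.

*A random low-density vote.* Let $\xi$ be standard Gaussian in $\mathbb R^t$, and let $a$ be independent of $\xi$ and uniform on $[-\sqrt\eta,\sqrt\eta]$. Put

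$$F(x)=\langle\xi,A^{1/2}v(x)\rangle+a.$$

This is a linear combination of scores. Since $A\preceq I$, the $\ell_1$-norm of its coefficients has expectation at most $t/\kappa+1\le2/\theta$. It is therefore at most $8/\theta$ with probability at least $3/4$.

For each $x$, the randomness of $a$ gives $\mathbb P(|F(x)|<\beta\sqrt\eta/4)\le\beta/4$. By Markov's inequality, $\pi(|F|<\beta\sqrt\eta/4)\le\beta$ with probability at least $3/4$. Consequently, with probability at least $1/2$, the function $\theta F/8$ is a $(\gamma',\beta)$-separated two-class vote. By Lemma 1.2.3, its sign is then within $2\eta$ of one of $2^{k-1}$ fixed sign vectors.

*Distance to a fixed labelling.* Suppose that $p\ge56\eta$, and fix a sign vector $z$. Let $\phi(r)=\min\{1,(r-1)_+\}$ and

$$\Psi(\xi)=\mu\big\{\mathbb 1_E\,\phi(-z(x)\langle\xi,w_x\rangle)\big\}.$$

Wherever the integrand is positive, $z(x)F(x)<-\sqrt{s(x)}+\sqrt\eta\le0$. So $\Psi(\xi)$ is a lower bound on the distance between $z$ and the sign of $F$. Its mean is

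$$\mathbb E\Psi=p\int_1^2\mathbb P(N(0,1)>r)\,dr\ge p/14.$$

By the Cauchy–Schwarz inequality and (2.5), $\Psi$ is $\sqrt{2p/(\eta T)}$-Lipschitz. As $2\eta\le p/28$, Gaussian concentration gives $\mathbb P(\Psi\le2\eta)\le e^{-p\eta T/3136}$. A union bound over the fixed sign vectors now yields

$$\tfrac12\le2^{k-1}e^{-p\eta T/3136}.$$

Thus $p\le Ck/(\eta T)\le C\eta$. The same conclusion is immediate if $p<56\eta$.

*The determinant.* Taking traces in (2.4) gives $\operatorname{tr}(I-A)\le T(\eta+p)\le C\eta T$. For every eigenvalue $\alpha$ of $A$, the inequality $\alpha\ln(1/\alpha)\le1-\alpha$ implies

$$\ln(1/\alpha)\le(1-\alpha)\big(1+\ln(1+T\theta^{-2})\big)\le CL(1-\alpha).$$

Hence $\ln\det A^{-1}\le C\eta LT$. Moreover, $\mu\{\ln(1+s)\}\le\eta+p\ln(1+\theta^{-2})\le C\eta L$. Using $I\preceq A^{-1}$, and then Hadamard's inequality for the matrix $I+(v(x)^\intercal Av(x'))_{x,x'\in S}$, we obtain

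$$\det\Big(I+\sum_{x\in S}vv^\intercal\Big)\le\det\Big(A^{-1}+\sum_{x\in S}vv^\intercal\Big)\le\det A^{-1}\prod_{x\in S}(1+s(x)).$$

Therefore $\mathbb ED_\kappa(S,J)\le C_0\eta LT$ for an absolute constant $C_0$. This is the constant used in (2.1), so the bound equals $\delta T$. □

We now approximate the scores by ridge regression on random sublists. Sampling columns and removing those that are well approximated is a scheme used for low-rank approximation in [10].

Given a non-empty set $\mathcal R\subseteq\mathcal B$, a *trial* draws independent uniform integers $i,j\in\{0,\dots,T-1\}$, a list $S$ of $i$ uniform observations, and a list $J$ of $j$ uniform scores from $\mathcal R$. For all $b\in\mathcal R$ and $x\in\mathrm X_{\mathcal N}$, it computes

$$\rho_b=\min_a\Big\{\|a\|^2+\lambda^{-2}\sum_{x'\in S}\big(b(x')-\langle a,\mathbf b_J(x')\rangle\big)^2\Big\},$$

$$\tau_x=\mathbf b_J(x)^\intercal\Big(\lambda^2I+\sum_{x'\in S}\mathbf b_J(x')\mathbf b_J(x')^\intercal\Big)^{-1}\mathbf b_J(x).$$

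Let $a_b$ be the minimiser, and put $\hat b=\langle a_b,\mathbf b_J\rangle$ and $e_b=b-\hat b$. A score $b$ *passes* if

$$\rho_b\le1\qquad\text{and}\qquad\mu\{\mathbb 1_{\tau_x\le1}\min(e_b^2,\lambda^2)\}\le\lambda^2/T.$$

The trial is *accepted* if at least half of $\mathcal R$ passes and $\pi(\tau_x>1)\le6\delta$.

**Lemma 2.2.2.** *For every non-empty $\mathcal R\subseteq\mathcal B$, a trial is accepted with probability at least $1/2$.*

*Proof.* Write $D=D_\lambda$, and let $+$ denote appending to a list. The matrix determinant lemma and the Schur complement formula give

$$D(S+x,J)-D(S,J)=\ln(1+\tau_x),\qquad D(S,J+b)-D(S,J)=\ln(1+\rho_b).$$

By block inversion, appending $b$ to $J$ changes $\tau_x$ into $\tau_x+e_b(x)^2/(\lambda^2(1+\rho_b))$. Therefore

$$D(S+x,J+b)-D(S,J+b)-D(S+x,J)+D(S,J)=\ln\Big(1+\frac{e_b(x)^2}{\lambda^2(1+\tau_x)(1+\rho_b)}\Big).$$

Draw $x\in\mathrm X_{\mathcal N}$ and $b\in\mathcal R$ uniformly. Let $\psi(i,j)$ be the expectation of $D$ for $i$ random observations and $j$ random scores. Since $\lambda\ge T\theta$, Lemma 2.2.1 gives $\psi(i,j)\le\delta T$ for all $i,j\le T$. When we average the three identities over $i$ and $j$, the sums telescope, and we get

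$$\mathbb E\ln(1+\tau_x)\le\delta,\qquad\mathbb E\ln(1+\rho_b)\le\delta,$$

$$\mathbb E\ln\Big(1+\frac{e_b(x)^2}{\lambda^2(1+\tau_x)(1+\rho_b)}\Big)=\frac{\psi(T,T)}{T^2}\le\frac\delta T.$$

When $\tau_x\le1$ and $\rho_b\le1$, the last logarithm is at least $\frac15\min(1,e_b(x)^2/\lambda^2)$. By Markov's inequality, the expected fraction of scores that do not pass is at most $\delta/\ln2+5\delta\le7\delta$. So more than half of them fail with probability at most $14\delta\le1/4$.

Similarly, $\mathbb E\,\pi(\tau_x>1)\le\delta/\ln2$. Hence $\pi(\tau_x>1)>6\delta$ with probability at most $1/4$. □

Start from $\mathcal R=\mathcal B$. After each accepted trial, record $\hat b$ and $e_b$ for the scores that pass, and remove these scores from $\mathcal R$. As $|\mathcal B|<2^L$, at most $L$ accepted trials are needed.

From now on, $J$ denotes the concatenation of the lists of the accepted trials, and $G_0$ denotes the intersection of their sets $\{\tau_x\le1\}$. Then $|J|\le LT$ and $\pi(G_0^c)\le6L\delta$. After padding $a_b$ with zeros, every $b\in\mathcal B$ satisfies

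$$\hat b=\langle a_b,\mathbf b_J\rangle,\qquad\|a_b\|\le1,\qquad|e_b|\le1+\sqrt T,\qquad\mu\{\mathbb 1_{G_0}\min(e_b^2,\lambda^2)\}\le\lambda^2/T.\tag{2.6}$$

These bounds still allow the values of $|e_b|$ above $\lambda$ to contribute much more than $\gamma$ to a vote. The next lemma confines this effect to a small set that is common to all scores. Its last step follows the minimax proof of Nikishin's factorisation theorem [24].

**Lemma 2.2.3.** *There is a function $\omega:\mathrm X_{\mathcal N}\to[0,1]$ such that*

$$\mu\{1-\omega\}\le14L\delta,\qquad\mu\{\omega\,\mathbb 1_{G_0}(|e_b|-\lambda)_+\}\le2L\theta\quad\text{for all }b\in\mathcal B.\tag{2.7}$$

*Proof.* Fix a distribution $\nu$ on $\mathcal B$ and a level $j\in\{0,\dots,L-1\}$. Put $\kappa=2^j\lambda$ and $t=\kappa/(2\theta)=2^jLT$, and define

$$E_j=\{x\in G_0:\ \nu(b:|e_b(x)|\ge\kappa)\ge1/t\}.$$

We claim that $\pi(E_j)\le14\delta$.

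Draw a list $J'$ of $t$ independent scores from $\nu$. The list $J+J'$ has length at most $2t=\kappa/\theta$, so Lemma 2.2.1 applies to it. The lemma remains true if $\mathbf b_{J+J'}$ is replaced by $v=\mathbb 1_{G_0}\mathbf b_{J+J'}$, because this can only decrease the determinant.

Draw $i$ uniformly from $\{0,\dots,T-1\}$, a list $S$ of $i$ uniform observations, and one more uniform observation $x$. Telescoping over $i$ as before gives

$$\mathbb E\ln(1+\tau')\le\delta,\qquad\text{where}\quad\tau'=v(x)^\intercal\Big(\kappa^2I+\sum_{x'\in S}v(x')v(x')^\intercal\Big)^{-1}v(x).$$

Condition on a value $x\in E_j$. With probability at least $1-1/e\ge1/2$, the list $J'$ contains a score $b$ with $|e_b(x)|\ge\kappa$. Take the first such score; it is independent of $S$. By (2.6), the sum $\sum_{x'\in S\cap G_0}\min(e_b(x')^2,\lambda^2)$ has expectation at most $\lambda^2\,\mathbb E[i]/T\le\lambda^2/2$. With probability at least $1/2$, this sum is less than $\lambda^2$. In that case no term is truncated, so

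$$\sum_{x'\in S\cap G_0}e_b(x')^2<\lambda^2.$$

Now $\mathbb 1_{G_0}e_b=\langle w,v\rangle$, where $w$ has the entries $-a_b$ on $J$ and a single entry $1$ on $J'$. Thus $\|w\|^2\le2$, and the Cauchy–Schwarz inequality gives

$$\tau'\ge\frac{\langle w,v(x)\rangle^2}{\kappa^2\|w\|^2+\sum_{x'\in S}\langle w,v(x')\rangle^2}\ge\frac{\kappa^2}{2\kappa^2+\lambda^2}\ge\frac13.$$

It follows that $\frac14\ln(4/3)\,\pi(E_j)\le\delta$, which proves the claim.

We have $|e_b|\le2T<2^L\lambda$. So for every $x\in G_0$ outside $\bigcup_jE_j$,

$$\mathbb E_{b\sim\nu}(|e_b(x)|-\lambda)_+\le\sum_{j=0}^{L-1}2^j\lambda\ \nu(b:|e_b(x)|\ge2^j\lambda)\le2L\theta.$$

Let $\Omega$ be the compact convex set of functions $\omega:\mathrm X_{\mathcal N}\to[0,1]$ with $\mu\{1-\omega\}\le14L\delta$. For every $\nu$, the indicator of the complement of $\bigcup_jE_j$ lies in $\Omega$ and satisfies the second inequality of (2.7) on average over $b\sim\nu$. That average is bilinear in $(\omega,\nu)$. By the minimax theorem, a single $\omega\in\Omega$ works for all $\nu$, and hence for all $b$. □

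**Theorem 2.2.4.** *Under Assumption 1.1.2 and condition (2.2), one can compute, without labels and in expected polynomial time, a set $G\subseteq\mathrm X_{\mathcal N}$, a list $J$ of at most $LT$ scores, and for each $b\in\mathcal B$ a cleaned score $\tilde b=\langle a_b,\mathbf b_J\rangle+r_b$, such that:*

1. *$\pi(G^c)\le\epsilon/4$;*
2. *$\|a_b\|\le1$, $|r_b|\le\lambda$ and $\mu\{\mathbb 1_Gr_b^2\}\le\lambda^2/T$;*
3. *$\mu\{\mathbb 1_G|b-\tilde b|\}\le\epsilon\gamma/(8K)$.*

Here and below, the inputs are rational. Polynomial time means polynomial in $n$, $l$, $K$, $|\mathcal H|$, $1/\gamma$, $1/\epsilon$ and the bit length of the inputs.

*Proof.* If $T=\lceil\theta^{-2}\rceil$, take $G=\mathrm X_{\mathcal N}$, an empty list $J$, and $\tilde b=r_b=b$. The statement holds because $\lambda^2/T=4L^2T\theta^2\ge1$.

Otherwise $T\ge k/\eta^2$, and the three lemmas apply. By Lemma 2.2.2, we obtain (2.6) after at most $2L$ trials in expectation. Each trial requires only matrix arithmetic. The linear program (2.7) is feasible by Lemma 2.2.3. Solve it, and set

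$$G=G_0\cap\{\omega\ge1/2\},\qquad r_b=\max\{-\lambda,\min\{e_b,\lambda\}\}.$$

Then $\pi(G^c)\le6L\delta+28L\delta=\epsilon/4$. Property 2 follows from (2.6). Finally, $|b-\tilde b|=(|e_b|-\lambda)_+$ and $\mathbb 1_G\le2\omega\mathbb 1_{G_0}$, so $\mu\{\mathbb 1_G|b-\tilde b|\}\le4L\theta=\epsilon\gamma/(8K)$. □

## 2.3 Transductive Bound for the Majority Vote Classifier

Fix a decomposition given by Theorem 2.2.4. It is independent of the labelled set.

**Definition 2.3.1.** *The cleaned votes are $\tilde m_Q(x,c)=\mathbb E_{h\sim Q}(1+\tilde b_{h,c}(x))/2$. The cleaned margin $\tilde{\mathcal M}_Q$ is formed from them as in Definition 1.1.1. The cleaned empirical risk is*

$$\tilde R(Q)=\frac1l\sum_{i=1}^l\mathbb 1_G(x_i)\Big(1-\frac{\tilde{\mathcal M}_Q(x_i,y_i)}{\gamma}\Big)_+.$$

We have $|\mathcal M_Q-\tilde{\mathcal M}_Q|\le\sum_c|m_Q(\cdot,c)-\tilde m_Q(\cdot,c)|$. Property 3 therefore gives, for every $Q$,

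$$\mu\{\mathbb 1_G|\mathcal M_Q-\tilde{\mathcal M}_Q|\}\le\epsilon\gamma/16.\tag{2.8}$$

**Theorem 2.3.2.** *Suppose that Assumption 1.1.2 and condition (2.2) hold. For any labelling of $\mathrm X_{\mathcal N}$ and any $\zeta\in(0,1)$, with probability at least $1-\zeta$ over the labelled set,*

$$\forall Q:\qquad\mathtt E(B_Q)\le\tilde R(Q)+\frac\epsilon2+\sqrt{\frac{\ln(1/\zeta)}{2l}}.$$

*Proof.* Let $\varphi(r)=\min\{1,(1-r/\gamma)_+\}$. This function is $1/\gamma$-Lipschitz, and $\varphi(\mathcal M_Q)=1$ wherever $B_Q$ errs. By property 1 and (2.8),

$$\mathtt E(B_Q)\le\frac\epsilon4+\frac\epsilon{16}+\mu\{\mathbb 1_G\varphi(\tilde{\mathcal M}_Q)\}.$$

The empirical mean of $\mathbb 1_G\varphi(\tilde{\mathcal M}_Q)$ is at most $\tilde R(Q)$. It remains to bound $\Delta$, the supremum over $Q$ of the true mean minus the empirical mean.

For each class $c$,

$$2\tilde m_Q(\cdot,c)-1=\langle a_c,\mathbf b_J\rangle+g_c,\qquad\|a_c\|\le1,\quad g_c\in\operatorname{conv}\{r_b:b\in\mathcal B\}.$$

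Replace each $a_c$ by the nearest point of a net of the unit ball, of radius $\epsilon\gamma/(16\sqrt{LT})$. This changes every loss by at most $\epsilon/16$. The number $N$ of resulting tuples $a=(a_1,\dots,a_K)$ satisfies

$$\ln N\le KLT\ln\frac{48\sqrt{LT}}{\epsilon\gamma}\le CKTL^2.$$

Hence $\Delta\le\epsilon/8+\max_a\Delta_a$, where $\Delta_a$ is the corresponding supremum over $g_1,\dots,g_K$ with $a$ fixed.

For fixed $a$, the loss is a $1/\gamma$-Lipschitz function of the vector $(\mathbb 1_Gg_c(x))_{c\le K}$. Symmetrisation, vector contraction and Bernstein's maximal inequality give

$$\mathbb E\Delta_a\le\frac{2\sqrt2K}{\gamma}\,\mathbb E\max_{b}\frac1l\sum_i\sigma_i\mathbb 1_G(x_i)r_b(x_i)\le\frac{CK\lambda}{\gamma}\Big(\sqrt{\frac{L}{Tl}}+\frac Ll\Big).$$

By (2.3), $K\lambda/\gamma\le T$ and $TL\le l$, so $\mathbb E\Delta_a\le C\sqrt{TL/l}$. The losses lie in $[0,1]$. By bounded differences and a union bound over $a$, with probability at least $1-\zeta$,

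$$\max_a\Delta_a\le C\sqrt{\frac{KTL^2}{l}}+\sqrt{\frac{\ln(1/\zeta)}{2l}}.$$

For $C_1$ large enough, the first term is at most $\epsilon/16$. The terms $\epsilon/4$, $\epsilon/16$, $\epsilon/8$ and $\epsilon/16$ add up to $\epsilon/2$. □

The left-hand side of this bound is the error of the ordinary majority vote, since cleaning is used only for training. The right-hand side involves no unknown label. Moreover, the proof uses only properties 1–3, which can be checked on $\mathrm X_{\mathcal N}$. The bound is thus valid whenever a decomposition has been found, even if $k$ is not known.

# Chapter 3. The Algorithm and Its Comparison with Supervised Learning

## 3.1 Learning from Cleaned Votes

Algorithm 1 minimises the bound of Theorem 2.3.2. Its last step is a linear program of the kind used in linear programming boosting [14].

> **Algorithm 1** Majority vote learned from cleaned scores
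>
> **Input:** voters $\mathcal H$, sample $\mathrm X_{\mathcal N}$, labelled set, parameters $\gamma$ and $\epsilon$.
>
> **Initialisation:** Compute $L,\theta,\delta,T,\lambda$. Set $\mathcal R\leftarrow\mathcal B$ and $G_0\leftarrow\mathrm X_{\mathcal N}$. If $T=\lceil\theta^{-2}\rceil$, set $G\leftarrow\mathrm X_{\mathcal N}$ and $\tilde b\leftarrow b$, and go to step 5.
>
> **repeat**
>
> 1. Run a trial on $\mathcal R$.
> 2. If it is accepted, record $\hat b$ for the scores that pass, remove them from $\mathcal R$, and set $G_0\leftarrow G_0\cap\{\tau_x\le1\}$.
>
> **until** $\mathcal R=\emptyset$
>
> 3. Solve (2.7) and set $G\leftarrow G_0\cap\{\omega\ge1/2\}$.
> 4. Obtain $\tilde b(x)$ by clipping $b(x)$ to the interval $[\hat b(x)-\lambda,\ \hat b(x)+\lambda]$.
> 5. Compute $\hat Q\in\operatorname{argmin}_Q\tilde R(Q)$.
>
> **Output:** the majority vote $B_{\hat Q}$.

**Theorem 3.1.1.** *Let $\mathcal H$ be a finite set of voters satisfying Assumption 1.1.2. Let the sample and its labels be arbitrary. Suppose that $l\ge C_2kKL^6/\epsilon^4$, where $k$ is given by (2.1) for some $\beta\in(0,1]$. Then Algorithm 1 runs in expected polynomial time, and*

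$$\mathbb E\,\mathtt E(B_{\hat Q})\le\min_QR_\gamma(Q)+\epsilon.$$

*In particular, if the labels are given by a $(\gamma,\beta)$-separated vote, the expected error is at most $\beta+\epsilon$.*

*Proof.* The cleaned margin is a minimum of linear functions of $Q$, so step 5 is a linear program. The running time then follows from Theorem 2.2.4.

Integrating the tail bound of Theorem 2.3.2 gives

$$\mathbb E\,\mathtt E(B_{\hat Q})\le\mathbb E\tilde R(\hat Q)+\epsilon/2+l^{-1/2}.$$

For any fixed $Q$, inequality (2.8) gives $\mathbb E\tilde R(\hat Q)\le\mathbb E\tilde R(Q)\le R_\gamma(Q)+\epsilon/16$. Finally, $T\ge1$ implies $l^{-1/2}\le\epsilon/4$ when $C_1\ge16$. □

## 3.2 Supervised Learning with Unlimited Time

The decomposition also shows that every vote is close to a sparse classifier. A supervised learner can search among sparse classifiers without knowing the decomposition. Let $\mathcal S$ be the class of classifiers $x\mapsto\operatorname{argmax}_cg_c(x)$ in which each $g_c$ is a linear combination of at most $(L+1)T$ scores. This class does not depend on the unlabelled sample.

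**Theorem 3.2.1.** *Under the assumptions of Theorem 3.1.1, any $\hat g\in\mathcal S$ with the fewest errors on the labelled set satisfies*

$$\mathbb E\,\mathtt E(\hat g)\le\min_Q\pi\big(\mathcal M_Q(x,y)<\gamma\big)+\epsilon.$$

*Proof.* We apply the sampling argument of [26] to the residuals. Write $\hat b=\langle a_b,\mathbf b_J\rangle$. Fix $Q$ and a class $c$, and let $f_c=\mathbb E_{h\sim Q}b_{h,c}$. Draw independent copies $b_1,\dots,b_T$ of $b_{h,c}$, with $h\sim Q$, and put

$$g_c=\mathbb E_{h\sim Q}\hat b_{h,c}+\frac1T\sum_{j=1}^T(b_j-\hat b_j).$$

This is a combination of at most $(L+1)T$ scores. Split $b-\hat b$ as $r_b+(b-\tilde b)$. We bound the contribution of the first part by its variance, and that of the second by the triangle inequality. Properties 2 and 3 give

$$\mathbb E\,\mu\{\mathbb 1_G|f_c-g_c|\}\le\frac\lambda T+\frac{2\epsilon\gamma}{8K}=\frac{5\epsilon\gamma}{16K}.$$

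For each $c$, fix an outcome that meets this bound. At an observation with $\mathcal M_Q\ge\gamma$, the resulting classifier can err only if $\sum_c|f_c-g_c|\ge2\gamma$. Its error is therefore at most $\pi(\mathcal M_Q<\gamma)+\epsilon/4+5\epsilon/32$.

Now let $s=K(L+1)T$. There are at most $|\mathcal B|^s$ ways to choose the scores of a member of $\mathcal S$. Once they are chosen, the errors on $j$ labelled observations are determined by the signs of at most $jK$ linear forms in $s$ variables. These forms have at most $(2jK+1)^s$ sign patterns. So the error sets have VC dimension at most $Cs\ln(|\mathcal B|Ks)\le CKTL^2$. By the VC inequality and (2.3), the expected excess error of $\hat g$ within $\mathcal S$ is at most $\epsilon/2$ for $C_1$ large enough. □

## 3.3 Supervised Learning in Polynomial Time

We now show that this guarantee cannot be obtained efficiently without the unlabelled sample. For $s\subseteq\{1,\dots,d\}$ and $a\in\{\pm1\}^d$, write $\chi_s(a)=\prod_{j\in s}a_j$. A *noisy parity example* is a pair $(a,z)$ in which $a$ is uniform and $z$ is $\chi_s(a)$, flipped independently with probability $1/4$.

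**Assumption 3.3.1** (Sub-exponential hardness of learning parity with noise)**.** *There is $\alpha>1/2$ such that no randomised algorithm running in time $2^{d^\alpha}$ has advantage at least $1/100$, for all large $d$, in distinguishing noisy parity examples with a uniformly random secret $s$ from uniform examples.*

The best known algorithms take time $2^{O(d/\log d)}$ [8].

**Theorem 3.3.2.** *Suppose that Assumption 3.3.1 holds. Let $K=2$ and $\epsilon=1/10$, and define $k$ by (2.1) with $\beta=\eta/10$. For every integer $p\ge1$ and every polynomial-time supervised learner, there are arbitrarily large instances satisfying Assumption 1.1.2 such that:*

1. *the labels are given by a vote whose margin is at least $\gamma$ at every observation;*
2. *the learner receives $l\ge(kL)^p$ labels, and its expected error exceeds $2/5$.*

When $p\ge7$, Algorithm 1 and the learner of Theorem 3.2.1 both have expected error at most $1/10$ on these instances, once they are large enough.

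The proof starts from a halfspace with a few wrong labels that is hard to learn. This part follows the ideas of [20] and especially [12]. We then add voters that explain the wrong labels, and whose frequencies in $\mathrm X_{\mathcal N}$ reveal where those labels are.

*Proof.* We write the classes as $\pm1$, fix $p$, and let $d$ grow. Put

$$q=\lceil\sqrt d\ln d\rceil,\quad W=(2d)^{q+2},\quad l=W^{2p},\quad R=W^{5p},\quad\gamma=\frac1{3RW},\quad n=\gamma^{-2}.$$

*Records.* Draw a secret $s$. To make a record, draw a uniform label $y$ and $d$ noisy parity examples $(a^i,z^i)$, and output $(a^i,yz^i)_{i\le d}$. The *monomial scores* are the functions $(yz^i)\chi_U(a^i)$ of the record, for $i\le d$ and $|U|\le q$. There are at most $d(d+1)^q\le W$ of them.

Let $w(a)=\sum_{j\in s}(1-a_j)/2$, so that $\chi_s(a)=(-1)^{w(a)}$. Choose $q+1$ consecutive integers in $[0,d]$ that include all the integers of $[0,d]$ within $q/2-1$ of $|s|/2$. Let $P$ be the polynomial of degree at most $q$ that equals $(-1)^j$ at each of these integers $j$. In Lagrange's formula for $P(w(a))$, each factor $w(a)-j$ has coefficients of $\ell_1$-norm at most $2d$, and each denominator has absolute value at least 1. Hence

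$$F=\sum_{i=1}^d(yz^i)\,P(w(a^i))$$

is a combination of monomial scores whose coefficients have $\ell_1$-norm at most $d(q+1)(2d)^q\le W$.

Call a labelled record *regular* if $yF\ge1$. When every $w(a^i)$ is an interpolation node, $yF$ is the sum of the $d$ noise signs. By Hoeffding's inequality, a record is irregular with probability at most

$$2d\,e^{-2(q/2-1)^2/d}+e^{-d/8},$$

which decreases faster than any power of $d$.

*The instance.* Draw $n$ independent records, and give each one a tag from a set of $n+2R$ tags. Each regular record gets a tag of its own. For each label, $R$ tags are reserved, and an irregular record gets an independent uniform tag among those reserved for its label. Finally, all tags are renamed by a uniformly random permutation. An observation is a record together with its tag.

The voters are the monomial scores, the tag scores $b_j=2\cdot\mathbb 1_{\mathrm{tag}=j}-1$, the constant 1, and their negatives. This list depends neither on the secret nor on the permutation. We have $L=O(\sqrt d\ln^2d)$, so $L\le d$ for large $d$. It follows that $\eta\ge1/(Cd^2)$ and $\gamma'\ge\gamma/(Cd^4)$.

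Call the instance *typical* if at most $\eta n/10$ records are irregular. By Markov's inequality, this has probability $1-o(1)$.

*The target.* Let $y_j$ be the label for which the tag $j$ is reserved. The reserved labels sum to zero, so

$$F^*=F+W\sum_{j\text{ reserved}}y_jb_j=F+2W\sum_{j\text{ reserved}}y_j\mathbb 1_{\mathrm{tag}=j}.$$

On regular records, $yF^*=yF\ge1$. On irregular records, $yF^*\ge2W-W\ge1$. The coefficients of $F^*$ have $\ell_1$-norm at most $W+2RW\le1/\gamma$. So $\gamma F^*$ is a vote with margin at least $\gamma$ everywhere.

*The benchmark.* Consider a typical instance. Any vote can be written as $f=f_0+2\sum_jc_j\mathbb 1_{\mathrm{tag}=j}$, where $\sum_j|c_j|\le1$ and $f_0$ is an affine function of the monomial scores. Regular records have distinct tags, so $|f-f_0|\ge\gamma'$ on at most $2/\gamma'$ of them. For large $d$, this number is at most $\eta n/10$.

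If $f$ is $(\gamma',\beta)$-separated, its sign therefore differs from that of $f_0$ on a fraction at most $3\eta/10$ of the sample. By the VC inequality, empirical risk minimisation over halfspaces in dimension $W+1$ reaches error $\eta$ with probability at least $1/2$ from $CW/\eta^2$ labels. Thus $kL\le CWd^5\le W^2$, and so $l\ge(kL)^p$.

*The reduction.* Suppose that, for all large $d$, the learner has expected error at most $2/5$ on every typical instance. Given a source of examples, build $l+1$ labelled records from it and give them uniformly random distinct tags. Train the learner on the first $l$ observations, and accept if it predicts the label of the last one correctly.

If the source is uniform, the last label is independent of everything the learner sees. The acceptance probability is then $1/2$.

If the source gives noisy parity examples, compare this experiment with drawing a random instance and then $l+1$ uniform observations from it. Except with probability at most $(l+1)^2(1/n+1/R)=o(1)$, those observations have distinct indices and distinct tags. Distinct indices give independent records. The random renaming turns distinct tags into uniform distinct tags that are independent of the labelled records. The two experiments can therefore be coupled to agree with probability $1-o(1)$, and the acceptance probability is at least $3/5-o(1)$.

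The test runs in time $W^{O(1)}=2^{O(\sqrt d\ln^2d)}$, which contradicts Assumption 3.3.1. □

**Remark 3.3.3.** These instances also show, without any hardness assumption, that Theorem 2.3.2 would be false if the original margins were used in place of the cleaned ones, with all labelled observations kept. With high probability, the labelled observations have distinct tags $j_1,\dots,j_l$. The vote $\frac1{2l}\sum_iy_i(1+b_{j_i})$ then has margin $1/l\ge\gamma$ on all of them. It vanishes on almost all other observations, so its error is close to $1/2$.

# Conclusion

This work makes two contributions. The first is a transductive bound for the multi-class majority vote whose complexity term is controlled by the optimal label complexity of the given sample, at a relaxed margin and accuracy. The bound rests on a decomposition of the voters that exists whenever this label complexity is small. Both the decomposition and the minimiser of the bound can be computed in expected polynomial time.

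The second contribution identifies what the unlabelled sample provides. Relative to the same benchmark, a supervised learner with unlimited time needs no more labels than our algorithm. Under Assumption 3.3.1, no polynomial in that number suffices for an efficient supervised learner.

The results have limits. The voters must be listed explicitly and fixed before the labels are drawn, so a forest grown on the same labels is not covered. The factor $KL^6/\epsilon^4$ has not been optimised, and the guarantee improves on the classical margin bound only for small margins. We do not know whether the relaxation of the benchmark can be reduced to constant factors. Finally, the benchmark covers all self-learning procedures, but it remains open whether the particular algorithm of [16] has a comparable guarantee.
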